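\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\Yl}{\mathcal Y^{\|}}
\newcommand{\Yp}{\mathcal Y^{\perp}}
\newcommand{\sE}{\mathsf E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\vl}{\vartheta_{\|}}
\newcommand{\vp}{\vartheta_{\perp}}

\title{Convergence Analysis of Ensemble Kalman Inversion:\\
The Linear Case with Noise in Every Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schillings and Stuart proved that, in linear ensemble Kalman inversion with
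noisy data, the part of the misfit in the span of the mapped ensemble tends to
zero. Their noise is one fixed vector. We allow in addition an arbitrary error
in every evaluation of the forward map, depending on the particle, the time and
the state. If these errors have spread $\eps(t)$ and mean of size $\delta(t)$,
and the data cannot be fitted exactly, then the convergence theorem survives if
and only if $\eps(t)=o(t^{-1/2})$ and $\delta(t)=o(1)$. We also find the exact
condition for the rate $t^{-1/2}$, and matching finite time bounds whose
constants do not depend on dimension, ensemble size or conditioning. For errors
that persist, we identify the best attainable misfit with the value of a robust
least-squares problem and give a stopping rule that reaches it up to absolute
constants.

\medskip\noindent
\textbf{AMS subject classifications:} 65N21, 62F15, 65N75, 65J20
\end{abstract}

\section{Introduction}

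Ensemble Kalman inversion \cite{ILS} estimates a parameter $u$ from noisy
observations of $\cG(u)$ by moving a set of interacting particles. It needs only
values of $\cG$, and so it is often applied to simulators that are treated as
black boxes. The analysis for a fixed ensemble size began with the work of
Schillings and Stuart on the continuous time limit for linear problems
\cite{SS1,SS2}. The main result of \cite{SS2}, Theorem~3.3 there, concerns noisy
data. It splits the misfit into a component in the span of the mapped ensemble
deviations, which tends to zero, and an orthogonal component $\vp$, which does
not move. It also proposes an angle condition for monotone decay of the mapped
residual.

That setting is now completely understood. Bungert and Wacker \cite{BW} solved
the differential equations in closed form, Harris and Schillings \cite{HS} used
such formulae to design initial ensembles, and Qian and Beattie \cite{QB} treated
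the discrete iteration. Randomly perturbed observations are analysed in
\cite{BSWW}. Stopping rules for related variants are studied in \cite{PS,TR}, and
regularised variants for smooth nonlinear maps in \cite{CT,W}. All of these works
assume that the forward map is evaluated exactly.

A simulator does not meet this assumption. Solver tolerances, adaptive meshes and
finite averaging windows give each evaluation its own error. Such errors enter
the empirical covariances as well as the innovation, and so they destroy the
spectral decomposition behind the closed form solution. They also compete with
the differences between particles, which shrink as the ensemble collapses. The
closest work known to us is \cite{DDSW}, where ensemble samplers for rapidly
fluctuating models are studied by formal multiscale analysis, and \cite{WWZ},
where solver accuracies are scheduled for a regularised variant of the method. We
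know of no result that says which errors the convergence theorem of \cite{SS2}
can tolerate.

This paper answers that question. Theorem~\ref{t:main} gives necessary and
sufficient conditions for convergence and for the rate $t^{-1/2}$, together with
finite time bounds that are sharp for each individual problem. The noise in the
data turns out to matter. Errors of spread $t^{-\gamma}$ preserve the rate exactly
when $\gamma>1/2$ if $\vp=0$, but exactly when $\gamma>1$ if $\vp\ne0$.
Theorem~\ref{t:stop} treats errors that do not decay and characterises the best
misfit along the trajectory. Since the errors may depend on the state, the
results cover every locally Lipschitz forward map within bounded distance of a
linear one, with no condition on its derivatives. For exact evaluations our
misfit estimate reduces to the known formula; the contribution is the general
case.

The inverse problem is the following. Let $\cX$ be a separable Hilbert space, let
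$A\in\mathcal L(\cX,\R^K)$, and let
\[
y^\dagger=Au^\dagger+\eta^\dagger ,
\]
where $u^\dagger$ is the truth and $\eta^\dagger\in\R^K$ is a realisation of noise
with positive definite covariance $\Gamma$. After multiplying all quantities in
data space by $\Gamma^{-1/2}$ we may take $\Gamma=I$, and we do so throughout. We
write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. Neither
the injectivity of $A$ nor the maximal dimension of the ensemble, both assumed in
\cite{SS2}, is needed.

Section~\ref{s:eki} sets out the algorithm and the class of errors.
Section~\ref{s:conv} contains the well-posedness, collapse and convergence
results, followed by the stopping criteria. Two explicit examples are given in
Section~\ref{s:ex}.

\section{Ensemble Kalman Inversion with Noisy Evaluations and its Continuous
Time Limit}\label{s:eki}

Let $u^{(1)},\dots,u^{(J)}$ be the particles. An evaluation of the forward map at
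particle $j$ returns
\[
g^{(j)}=Au^{(j)}+\xi^{(j)},
\]
and the algorithm sees only $g^{(j)}$. Bars denote ensemble means, and
$e^{(j)}=u^{(j)}-\bar u$. Define $\sE:\R^J\to\cX$ and three $K\times J$ matrices by
\[
\sE\beta=\frac1{\sqrt J}\sum_{j=1}^J\beta_je^{(j)},\qquad Z=A\sE,\qquad
\Xi=\frac1{\sqrt J}\bigl(\xi^{(1)}-\bar\xi,\dots,\xi^{(J)}-\bar\xi\bigr),\qquad
F=Z+\Xi .
\]
Thus $F$ holds the observed deviations and $Z$ the true ones. The iteration of
\cite{ILS}, with step size $h$ and unperturbed data, is
\begin{equation}\label{e:iter}
u^{(j)}_{n+1}=u^{(j)}_n+\sE_nF_n^\top\bigl(F_nF_n^\top+h^{-1}I\bigr)^{-1}
\bigl(y^\dagger-g^{(j)}_n\bigr).
\end{equation}
As in \cite{SS2}, we mainly study the equation obtained formally as $h\to0$:
\begin{equation}\label{e:ode}
\frac{\dd u^{(j)}}{\dd t}
=\frac1J\sum_{k=1}^J\bigl\langle g^{(k)}-\bar g,\,y^\dagger-g^{(j)}\bigr\rangle e^{(k)}
=-\sE F^\top\bigl(g^{(j)}-y^\dagger\bigr).
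\end{equation}
For $\xi^{(j)}=0$ this is the system analysed in \cite{SS2}.

Fix nonincreasing functions $\eps,\delta:[0,\infty)\to[0,\infty)$. We call
measurable errors \emph{admissible} if
\begin{equation}\label{e:adm}
\|\Xi(t)\|\le\eps(t),\qquad|\bar\xi(t)|\le\delta(t)\qquad\text{for all }t\ge0 .
\end{equation}
For example, $\frac1J\sum_j|\xi^{(j)}|^2\le\eps^2$ gives \eqref{e:adm} with
$\delta=\eps$. Every vector $\bar\xi$, and every matrix $\Xi$ whose columns sum to
zero, arises from some errors. The estimates below hold path by path, so the
errors may be random or may depend on the particles in any way.

\section{Convergence Analysis}\label{s:conv}

Subsection~\ref{ss:an} determines which errors are compatible with convergence.
Subsection~\ref{ss:stop} shows what can be achieved by stopping when the errors
persist.

\subsection{Analysis of Ensemble Kalman Inversion With Noisy Evaluations}\label{ss:an}

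We use the misfits and the mean residual
\[
\vt^{(j)}=Au^{(j)}-y^\dagger,\qquad\vt=A\bar u-y^\dagger,\qquad
\bar r=\bar u-u^\dagger ,
\]
and we put $p(t)=\|Z(t)\|$. A subscript $0$ denotes the initial value. Let $\Yl$
be the range of $Z_0$, that is, the span of the $Ae^{(j)}(0)$, and let $\Yp$ be its
orthogonal complement. Subscripts $\|$ and $\perp$ denote the two components of a
vector. Equation \eqref{e:ode} is equivalent to
\begin{equation}\label{e:sys}
\sE'=-\sE F^\top F,\qquad\bar u'=-\sE F^\top(\vt+\bar\xi),
\end{equation}
and it implies
\begin{equation}\label{e:obs}
Z'=-ZF^\top F,\qquad\vt'=-ZF^\top(\vt+\bar\xi).
\end{equation}

\begin{theorem}\label{t:wp}
Let the errors satisfy \eqref{e:adm}, and let them be either prescribed functions
of time or of the form $\xi^{(j)}=\cG(u^{(j)})-Au^{(j)}$ with $\cG$ locally
Lipschitz. Then \eqref{e:ode} has a unique locally absolutely continuous solution
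on $[0,\infty)$. It remains in the affine span of the initial ensemble, the range
of $Z(t)$ is $\Yl$, and $\vt^{(j)}_\perp(t)=\vp(0)=:\vp$ for all $j$ and $t$.
\end{theorem}

\begin{proof}
The right-hand side is measurable in time and locally Lipschitz in the particles,
so a unique local solution exists. By \eqref{e:sys}, $\sE=\sE_0\Phi$, where
$\Phi'=-\Phi F^\top F$ and $\Phi(0)=I$. The matrix $\Phi$ is invertible, and for
every $b\in\R^J$
\begin{equation}\label{e:Phi}
|\Phi(t)^\top b|^2+2\int_0^t|F\Phi^\top b|^2\,\dd s=|b|^2 .
\end{equation}
Hence $\|\Phi\|\le1$, and $\sE$, $Z$ and $F$ are bounded. The misfit then solves a
linear equation with bounded coefficients, so neither $\vt$ nor $\bar u$ can blow
up. The remaining claims follow because $\sE(t)$ and $\sE_0$ have the same range,
which contains $\bar u'$.
\end{proof}

\begin{corollary}\label{c:col}
The function $p$ is nonincreasing, $|Ae^{(j)}|\le\sqrt J\,p$, and
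\begin{equation}\label{e:col}
p(t)\le\eps(s)+\bigl(2(t-s)\bigr)^{-1/2}\qquad\text{for }0\le s<t .
\end{equation}
\end{corollary}

\begin{proof}
The bound on $Ae^{(j)}$ holds because $Ae^{(j)}/\sqrt J$ is a column of $Z$. Fix a
unit vector $v$ and put $\gamma=Z^\top v$. Then $(|\gamma|^2)'=-2|F\gamma|^2$, so
$|\gamma|$ is nonincreasing. Moreover
$|F\gamma|\ge v\cdot F\gamma\ge|\gamma|(|\gamma|-\eps)$. If $|\gamma(t)|>\eps(s)$,
then $q=|\gamma|-\eps(s)$ is positive on $[s,t]$ and satisfies
$q'\le-|\gamma|q^2\le-q^3$ there. Hence $q(t)\le(2(t-s))^{-1/2}$. Take the
supremum over $v$.
\end{proof}

The ensemble therefore collapses at least as fast as before, until its spread
reaches that of the errors. To estimate the misfit we introduce
\begin{equation}\label{e:Psi}
\Psi_T(x)=\bigl|(I+2TZ_0Z_0^\top)^{-1/2}x\bigr|,\qquad\text{so that}\qquad
\Psi_T(Z_0\beta)\le\frac{|\beta|}{\sqrt{2T}} .
\end{equation}
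With exact evaluations, $|\vl(T)|=\Psi_T(\vl(0))$ by the closed form solution in
\cite{BW,HS}. We write $\beta_*$ for the solution of $Z_0\beta=-\vl(0)$ of least
norm. The next lemma replaces that closed form. Its proof follows a quantity that
the exact flow conserves.

\begin{lemma}\label{l:adj}
Let $x'=-Z(F^\top x+f)$ with $f$ locally integrable, and put
$\Lambda(t,T)=\int_t^T\eps(p+\eps)\,\dd s$.
\begin{enumerate}
\item[(a)] If $x(0)=Z_0\beta$, then
\[
|x(T)|\le p(T)\Bigl(e^{\Lambda(0,T)}|\beta|+\int_0^Te^{\Lambda(t,T)}|f(t)|\,\dd t\Bigr).
\]
\item[(b)] If $\eps$ is constant, $a=\eps\sqrt{2T}$, and $|f|\le(p+\eps)c_1+c_2$
with constants $c_1,c_2\ge0$, then
\[
|x(T)|\le e^{a^2+3a}\bigl(\Psi_T(x(0))+c_1+c_2\sqrt{T/2}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Solve $v'=FZ^\top v$ backwards from a unit vector $v(T)$, and put
$\gamma=Z^\top v$. By \eqref{e:obs},
\[
(v\cdot x)'=-\gamma\cdot f,\qquad
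\gamma'=-F^\top F\gamma+Z^\top F\gamma=-\Xi^\top F\gamma .
\]
Since $\|F\|\le p+\eps$ and $|\gamma(T)|\le p(T)$, Gronwall's inequality gives
$|\gamma(t)|\le p(T)e^{\Lambda(t,T)}$. Therefore
\begin{equation}\label{e:dual}
v(T)\cdot x(T)\le v(0)\cdot x(0)+p(T)\int_0^Te^{\Lambda(t,T)}|f|\,\dd t .
\end{equation}
In case (a) we have $v(0)\cdot x(0)=\gamma(0)\cdot\beta$, and the claim follows by
taking the supremum over $v(T)$.

For (b), put $s=2(T-t)$ and $D=|v|^2+s|\gamma|^2$. Using
$v\cdot F\gamma=|\gamma|^2+v\cdot\Xi\gamma$, we find
\[
D'=2v\cdot\Xi\gamma-2s\,\Xi\gamma\cdot F\gamma,\qquad\text{so}\qquad
|D'|\le\bigl(\eps s^{-1/2}+2\eps(p+\eps)\bigr)D .
\]
As $D(T)=1$ and $\int_0^T\eps s^{-1/2}\,\dd t=a$, we get
$D(0)\le e^{a+2\Lambda(0,T)}$. Now $D(0)=|(I+2TZ_0Z_0^\top)^{1/2}v(0)|^2$, and hence
\[
v(0)\cdot x(0)\le e^{a/2+\Lambda(0,T)}\,\Psi_T(x(0)).
\]
Finally, \eqref{e:col} with $s=0$ gives
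\[
p(T)\le\frac{1+a}{\sqrt{2T}},\qquad\int_0^T(p+\eps)\,\dd t\le(1+a)\sqrt{2T},\qquad
\Lambda(0,T)\le a+a^2 .
\]
Insert these bounds in \eqref{e:dual} and use $(1+a)^2\le e^{2a}$.
\end{proof}

Our lower bounds come from errors that act on a single mode. Suppose $Z_0\ne0$,
and let $Z_0=\sum_i\sigma_i(0)\ell_i\omega_i^\top$ be a singular value
decomposition with $\sigma_i(0)>0$, in any order. Put $x_i=\ell_i\cdot\vt$, and
choose the signs so that $x_1(0)\ge0$. Each $\omega_i$ is orthogonal to
$(1,\dots,1)$, so we may consider the errors
\begin{equation}\label{e:rank1}
\Xi=\Bigl(\eps_1(t)\,\ell_1-\eps_2(t)\frac{\vp}{|\vp|}\Bigr)\omega_1^\top,\qquad
\bar\xi=-\delta(t)\,\ell_1 .
\end{equation}
Here $\eps_1,\eps_2\ge0$, and the term with $\eps_2$ is omitted if $\vp=0$.

\begin{lemma}\label{l:mode}
Under the errors \eqref{e:rank1}, $Z(t)=\sum_i\sigma_i(t)\ell_i\omega_i^\top$, and
$x_i(t)=x_i(0)(1+2t\sigma_i(0)^2)^{-1/2}$ for $i\ge2$. The functions
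$\sigma=\sigma_1$ and $x=x_1$ satisfy
\begin{equation}\label{e:mode}
\sigma'=-\sigma\bigl((\sigma+\eps_1)^2+\eps_2^2\bigr),\qquad
x'=-\sigma\bigl((\sigma+\eps_1)(x-\delta)-\eps_2|\vp|\bigr).
\end{equation}
The ratio $b=x/\sigma$ is nonnegative, and
\begin{equation}\label{e:b}
b'\ge\sigma\eps_1b+\sigma\delta+\eps_2|\vp| .
\end{equation}
\end{lemma}

\begin{proof}
For $Z$ of the stated form, the vectors $F\omega_i$ are mutually orthogonal,
because $\vp$ is orthogonal to every $\ell_i$. Thus \eqref{e:obs} decouples into
\eqref{e:mode} and the equations $\sigma_i'=-\sigma_i^3$, $x_i'=-\sigma_i^2x_i$ for
$i\ge2$. Uniqueness identifies the solution. From \eqref{e:mode},
\[
b'=\bigl((\sigma+\eps_1)\eps_1+\eps_2^2\bigr)b+(\sigma+\eps_1)\delta+\eps_2|\vp| ,
\]
and $b(0)\ge0$.
\end{proof}

We can now state the main result. Its parts (iii) and (iv) with $\eps=\delta=0$
contain the convergence statement of \cite[Theorem~3.3]{SS2}.

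\begin{theorem}\label{t:main}
Let $A$, $u^\dagger$, $\eta^\dagger$ and the initial ensemble be arbitrary, with
$Z_0\ne0$. For all admissible errors, $\vt^{(j)}(t)=\vl^{(j)}(t)+\vp$ with
$\vl^{(j)}(t)\in\Yl$ and constant $\vp\in\Yp$. Moreover:
\begin{enumerate}
\item[(i)] Let $\eps$ and $\delta$ be constant, let $T>0$ and put
$a=\eps\sqrt{2T}$. For all admissible errors,
\begin{align}
|\vl(T)|&\le e^{a^2+3a}\Bigl(\Psi_T\bigl(\vl(0)\bigr)+\delta
+\eps\sqrt{T/2}\,|\vp|\Bigr),\label{e:mis}\\
|(A\bar r)_\|(T)|&\le e^{a^2+3a}\Bigl(\Psi_T\bigl((A\bar r)_\|(0)\bigr)
+|\eta^\dagger_\||+\delta+\eps\sqrt{T/2}\,|\vp|\Bigr).\label{e:res}
\end{align}
\item[(ii)] In the same setting, put $\varrho=(1+2T\|Z_0\|^2)^{-1/2}$. There are
admissible errors, constant in time, for which
\[
|\vl(T)|^2\ge e^{-2a^2}\Bigl(\Psi_T\bigl(\vl(0)\bigr)^2
+(1-\varrho)^2\bigl(\delta+\eps\sqrt{T/2}\,|\vp|\bigr)^2\Bigr).
\]
\item[(iii)] If
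\begin{equation}\label{e:iff1}
\sqrt t\,\eps(t)\to0\quad\text{and}\quad\delta(t)\to0\qquad\text{as }t\to\infty ,
\end{equation}
then $\vl^{(j)}(t)\to0$ for all $j$ and all admissible errors. If $\vp\ne0$, then
\eqref{e:iff1} is also necessary for this conclusion.
\item[(iv)] Suppose $\vl(0)\ne0$. Then $|\vl^{(j)}(t)|=O(t^{-1/2})$ for all $j$ and
all admissible errors if and only if
\begin{equation}\label{e:iff2}
\int_1^\infty\Bigl(\frac{\eps(t)+\delta(t)}{\sqrt t}+|\vp|\,\eps(t)\Bigr)\dd t<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The decomposition is contained in Theorem~\ref{t:wp}. Since $Z^\top\vp=0$, the
function $x=\vl$ solves the equation of Lemma~\ref{l:adj} with
\begin{equation}\label{e:f}
f=F^\top\bar\xi+\Xi^\top\vp,\qquad|f|\le(p+\eps)\delta+\eps|\vp| .
\end{equation}

(i) Lemma~\ref{l:adj}(b) gives \eqref{e:mis}. The function
$(A\bar r)_\|=\vl+\eta^\dagger_\|$ solves the same equation with $\bar\xi$ replaced
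by $\bar\xi-\eta^\dagger_\|$, which gives \eqref{e:res}.

(ii) Use \eqref{e:rank1} with $\sigma_1(0)=\|Z_0\|$, $\eps_1=0$ and $\eps_2=\eps$
(or $\eps_2=0$ if $\vp=0$). Then $(\sigma^{-2})'\le2+2\eps^2\sigma^{-2}$. Hence on
$[0,T]$ we have $\sigma\ge e^{-a^2/2}\tilde\sigma$, where
$\tilde\sigma(t)=(\sigma(0)^{-2}+2t)^{-1/2}$. By \eqref{e:b},
\[
x(T)\ge e^{-a^2}\tilde\sigma(T)\Bigl(\frac{x(0)}{\sigma(0)}
+\delta\int_0^T\tilde\sigma\,\dd t+\eps T|\vp|\Bigr).
\]
Here $\tilde\sigma(T)=\varrho\sigma(0)$, so that
$\tilde\sigma(T)\int_0^T\tilde\sigma\,\dd t=1-\varrho$ and
$T\tilde\sigma(T)=\sqrt{T/2}\sqrt{1-\varrho^2}\ge\sqrt{T/2}\,(1-\varrho)$. Therefore
\[
x(T)\ge e^{-a^2}\Bigl(\varrho x(0)+(1-\varrho)\bigl(\delta+\eps\sqrt{T/2}\,|\vp|\bigr)\Bigr).
\]
Square this and add the other modes, which evolve as in the exact flow.

\emph{Sufficiency in (iii) and (iv).} Here $C$ and $c$ denote positive constants
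independent of time. Because $\eps$ is monotone, $\int_1^\infty\eps t^{-1/2}\dd t<\infty$
implies $\sqrt t\,\eps(t)\to0$. So in both cases \eqref{e:col} with $s=t/2$ gives
$p+\eps\le C(1+t)^{-1/2}$. Then $|Ae^{(j)}|=O(t^{-1/2})$, and it suffices to
consider the mean misfit. By Lemma~\ref{l:adj}(a),
\[
|\vl(T)|\le\frac C{\sqrt{1+T}}\Bigl(e^{\Lambda(0,T)}|\beta_*|
+\int_0^Te^{\Lambda(t,T)}|f|\,\dd t\Bigr).
\]
Under \eqref{e:iff2}, both $\Lambda(0,\infty)$ and $\int_0^\infty|f|\,\dd t$ are
finite, which gives the rate. Under \eqref{e:iff1}, $\eps(p+\eps)=o(1/t)$ and
$|f|=o(t^{-1/2})$. Consequently $e^{\Lambda(t,T)}\le C((1+T)/(1+t))^{1/4}$, and
\[
|\vl(T)|\le C(1+T)^{-1/4}\Bigl(1+\int_0^T(1+t)^{-1/4}|f(t)|\,\dd t\Bigr)\to0 .
\]

\emph{Necessity in (iii) and (iv).} The conclusions for the particles imply the
same conclusions for their mean. Put
$\tilde\eps(t)=\min\{\eps(t),(8(1+t))^{-1/2}\}$. This function is nonincreasing,
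and if $\sqrt t\,\tilde\eps(t)\to0$ then $\tilde\eps=\eps$ for large $t$. Use
\eqref{e:rank1} with one of $\eps_1,\eps_2$ equal to $\tilde\eps$ and the other equal
to zero. By \eqref{e:mode},
\[
(\sigma^{-2})'\le4+4\tilde\eps^2\sigma^{-2}\le4+\frac{\sigma^{-2}}{2(1+t)} ,
\]
so $\sigma\ge c(1+t)^{-1/2}$ and $|\vl|\ge c(1+t)^{-1/2}b$.

If $\vp\ne0$, take $\eps_2=\tilde\eps$. Then \eqref{e:b} yields
\[
|\vl(T)|\ge\frac c{\sqrt{1+T}}\int_0^T\Bigl(\frac{\delta(t)}{\sqrt{1+t}}
+\tilde\eps(t)\Bigr)\dd t .
\]
The integrand is nonincreasing, so $\vl(T)\to0$ forces $\delta(T)\to0$ and
$\sqrt T\tilde\eps(T)\to0$. This gives \eqref{e:iff1}. The rate $T^{-1/2}$ forces, in
addition, the integral over $[0,\infty)$ to be finite. This gives \eqref{e:iff2}.

If $\vp=0$ and $\vl(0)\ne0$, choose the first mode so that $b(0)>0$, and take
$\eps_1=\tilde\eps$. Then $b(T)\ge\int_0^T\sigma(b(0)\tilde\eps+\delta)\,\dd t$. The
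rate forces $b$ to be bounded, so $\int_1^\infty(\tilde\eps+\delta)t^{-1/2}\dd t<\infty$.
By monotonicity $\sqrt t\,\tilde\eps\to0$, and \eqref{e:iff2} follows.
\end{proof}

For every problem, the bounds in (i) and (ii) agree up to a factor close to
$\sqrt2$ in the range $\|Z_0\|^{-2}\ll T\ll\eps^{-2}$. The term
$\eps\sqrt{T/2}\,|\vp|$ is the effect of noise in the data. If $\dim\Yl<K$ and
$\eta^\dagger$ is Gaussian and independent of the ensemble, then $\vp\ne0$ almost
surely and $\mathbb E|\vp|^2\ge K-\dim\Yl$. This component is inert in the exact
flow, but evaluation errors feed it into $\Yl$.

We turn to monotonicity. The angle condition of \cite{SS2} involves the unknowns
$u^\dagger$ and $\eta^\dagger$, and Section~\ref{s:ex} shows that it is not
sufficient as stated. The following test uses only observed quantities and bounds
on the noise. For $\eps=0$ it is an instance of the monotone error rule of
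Tautenhahn and H\"amarik \cite{TH}.

\begin{proposition}\label{p:mono}
Suppose $|\bar\xi-\eta^\dagger|\le\Delta$, and put $m=\bar g-y^\dagger$ and
$d=F^\top m$. Then $|A\bar r|$ is nonincreasing on every interval on which
\[
|d|^2\ge\Delta|Fd|+\eps|d|\,(|m|+\Delta).
\]
The same holds for $|A(u^{(j)}-u^\dagger)|$, with $\xi^{(j)}$ and $g^{(j)}$ in place
of $\bar\xi$ and $\bar g$.
\end{proposition}

\begin{proof}
With $w=\bar\xi-\eta^\dagger$ we have $A\bar r=m-w$ and $(A\bar r)'=-(F-\Xi)d$. Hence
\begin{equation}\label{e:mono}
\tfrac12\bigl(|A\bar r|^2\bigr)'=-|d|^2+w\cdot Fd+(m-w)\cdot\Xi d .
\end{equation}
Apply the Cauchy--Schwarz inequality. The proof for a particle is the same.
\end{proof}

The estimate \eqref{e:mis} also holds for the iteration itself, with any step size.

\begin{theorem}\label{t:disc}
Run \eqref{e:iter} for $N\ge1$ steps with $\|\Xi_n\|\le\eps$ and
$|\bar\xi_n|\le\delta$. Put $T=Nh$ and suppose $2\eps^2T\le1$. Then $\vp$ is
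preserved and, with an absolute constant $C$,
\[
|\vt_{N,\|}|\le C\bigl(\Psi_T(\vt_{0,\|})+\delta+\eps\sqrt T\,|\vp|\bigr).
\]
\end{theorem}

\begin{proof}
With $M_n=(I+hF_n^\top F_n)^{-1}$, the iteration gives
\[
Z_{n+1}=Z_nM_n,\qquad\vt_{n+1}=\vt_n-hZ_{n+1}F_n^\top(\vt_n+\bar\xi_n),
\]
so $\vp$ is preserved. We first show that
\begin{equation}\label{e:dcol}
\|Z_n\|\le\eps+(nh)^{-1/2}\qquad\text{for }n\ge1 .
\end{equation}
Fix a unit vector $v$ and put $q_n=|Z_n^\top v|-\eps$, a nonincreasing sequence.
Since $Z_1=F_0M_0-\Xi_0M_0$, we have $q_1\le1/(2\sqrt h)$. Let
$\gamma=Z_{n+1}^\top v$, so that $Z_n^\top v=\gamma+hF_n^\top F_n\gamma$. Then
\[
|Z_n^\top v|^2\ge|\gamma|^2+2h|F_n\gamma|^2,\qquad
|F_n\gamma|\ge v\cdot F_n\gamma\ge|\gamma|\,q_{n+1}.
\]
If $q_{n+1}>0$, it follows that $q_n^2\ge q_{n+1}^2(1+2hq_{n+1}^2)$. As
$2hq_{n+1}^2\le1/2$, we obtain $q_{n+1}^{-2}\ge q_n^{-2}+h$, which proves
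\eqref{e:dcol}.

Now start from a unit vector $v_N$ and define backwards
\[
\gamma_n=Z_n^\top v_n,\qquad k_n=F_n\gamma_{n+1},\qquad v_n=v_{n+1}-hk_n .
\]
From $Z_n^\top v_{n+1}=\gamma_{n+1}+hF_n^\top k_n$ we get
$\gamma_n=\gamma_{n+1}+h\Xi_n^\top k_n$ and
\[
|v_n|^2+h^2|k_n|^2=|v_{n+1}|^2-2h|\gamma_{n+1}|^2-2h\,v_{n+1}\cdot\Xi_n\gamma_{n+1}
\le(1+h\eps^2)|v_{n+1}|^2 .
\]
Thus $|v_0|\le C$ and $h|k_0|\le C$. For $n\ge1$ use
$|k_n|\le(\|Z_n\|+\eps)|\gamma_{n+1}|$. By \eqref{e:dcol},
$h\sum_{n=1}^{N-1}(\|Z_n\|+\eps)\le C\sqrt T$ and $|\gamma_N|\le C/\sqrt T$. The
recursion for $\gamma_n$ then gives $|\gamma_n|\le C/\sqrt T$ for all $n\ge0$, and
hence $h\sum_{n=0}^{N-1}|k_n|\le C$. Finally,
\[
v_N\cdot\vt_{N,\|}=v_0\cdot\vt_{0,\|}
-h\sum_{n=0}^{N-1}\bigl(k_n\cdot\bar\xi_n+\Xi_n\gamma_{n+1}\cdot\vp\bigr).
\]
The first term is at most $(|v_0|^2+2T|\gamma_0|^2)^{1/2}\Psi_T(\vt_{0,\|})$, and the
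claim follows.
\end{proof}

\subsection{Stopping Criteria for Ensemble Kalman Inversion}\label{ss:stop}

From now on $\eps>0$ and $\delta\ge0$ are constant. By Theorem~\ref{t:main}(iii)
the flow need not converge to the best fit, so it has to be stopped. What stopping
can achieve is described by
\[
L(c)=\min_{\beta\in\R^J}\bigl\{|\vt_0+Z_0\beta|+c|\beta|\bigr\}.
\]
This is the value of the robust least-squares problem of El Ghaoui and Lebret
\cite{EL}, in which $Z_0$ is subject to a worst-case perturbation of norm $c$. The
test in part (b) below is modelled on the backward error test of Paige and
Saunders \cite{PaS}.

\begin{theorem}\label{t:stop}
Put $T=1/(8\eps^2)$.
\begin{enumerate}
\item[(a)] For all admissible errors, $\min_{0\le t\le T}|\vt(t)|\le L(7\eps)+4\delta$.
If the errors are continuous and $\hat t$ minimises the observed misfit
$|\bar g(t)-y^\dagger|$ on $[0,T]$, then $|\vt(\hat t)|\le L(7\eps)+6\delta$.
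\item[(b)] Let $\delta=0$ and let the errors be continuous. Stop as soon as
$|F^\top\vt|\le\eps|\vt|$, or at time $T$ if that comes first. Then $|\vt|$ is
nonincreasing up to the stopping time, where it is at most $L(7\eps)$.
\item[(c)] If $\vp\ne0$, there are continuous admissible errors, with $\bar\xi=0$
and $\Xi(t)$ of rank at most one, such that $|\vt(t)|\ge L(\eps)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $\nu>0$ and write $|z|_\nu=(|z|^2+\nu^2)^{1/2}$. On $[0,T]$ define
\[
c(t)=3\exp\bigl(\tfrac34-2\eps^2t-\eps\sqrt{2t}\bigr),\qquad
W(t)=\min_\beta\bigl\{|\vt(t)+Z(t)\beta|_\nu+c(t)\eps|\beta|\bigr\}.
\]
The function $c$ decreases from $c(0)<7$ to $c(T)=3$, and
$c'\le-c\eps(p+\eps)$ by \eqref{e:col}. The minimisers are bounded on $[0,T]$, so
$W$ is absolutely continuous. The point $\beta=0$ is a minimiser exactly when
$|Z^\top\vt|\le c\eps|\vt|_\nu$. This holds at time $T$, because $p(T)\le3\eps$. Let
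$t_1\le T$ be the first time at which it holds.

Take $t<t_1$ at which $W$, $c$, $Z$ and $\vt$ are differentiable and \eqref{e:obs}
holds. Let $\beta\ne0$ be a minimiser, and put $\hat\beta=\beta/|\beta|$,
$z=\vt+Z\beta$ and $v=z/|z|_\nu$. Optimality gives $Z^\top v=-c\eps\hat\beta$. With
$\beta$ held fixed, the objective is a differentiable function of time that touches
$W$ from above, and so has the same derivative. By \eqref{e:obs},
\begin{equation}\label{e:z}
\vt'+Z'\beta=-ZF^\top(z+\Xi\beta+\bar\xi),
\end{equation}
and therefore
\[
W'=c\eps\,F\hat\beta\cdot(z+\Xi\beta+\bar\xi)+c'\eps|\beta| .
\]
Now $F\hat\beta\cdot z=-c\eps|z|_\nu+\Xi\hat\beta\cdot z\le0$, since $c\ge1$. It
follows that
\[
W'\le c\eps(p+\eps)(\eps|\beta|+\delta)+c'\eps|\beta|\le-c'\delta .
\]
Integration gives
\begin{equation}\label{e:t1}
|\vt(t_1)|\le W(t_1)\le W(0)+4\delta\le L(7\eps)+\nu+4\delta .
\end{equation}
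Let $\nu\to0$. The claim about $\hat t$ follows because $\bar g-y^\dagger$ and $\vt$
differ by at most $\delta$.

(b) Here $\vt=\bar g-y^\dagger$ is observed. With $d=F^\top\vt$ we have, as in
\eqref{e:mono}, $\frac12(|\vt|^2)'\le-|d|(|d|-\eps|\vt|)$. This proves the
monotonicity. When the test is met, $|Z^\top\vt|\le2\eps|\vt|$, so $t_1$ is no later
than the stopping time. Use \eqref{e:t1} and let $\nu\to0$.

(c) Consider the pairs $(Z,\vt)$ for which $\vt\in\vp+\Yl$ and the columns of $Z$
lie in $\Yl$ and sum to zero. For such a pair let $\beta$ minimise
$|\vt+Z\beta|+\eps|\beta|$, and put $z=\vt+Z\beta$. Since $\vp\ne0$, the norm is
positive and strictly convex on $\vp+\Yl$. Hence $z$ is nonzero and does not depend
on the choice of minimiser. The minimisers are locally bounded, so this uniqueness
makes $z$ a continuous function of $(Z,\vt)$. With $v=z/|z|$, optimality gives
$|Z^\top v|\le\eps$. Choose
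\[
\Xi=-vv^\top Z,\qquad\bar\xi=0,\qquad\text{so that}\qquad
\|\Xi\|\le\eps,\quad F^\top v=0 .
\]
With this feedback, \eqref{e:obs} has a continuous right-hand side. Peano's theorem
gives a solution, which is global by the bounds in the proof of
Theorem~\ref{t:wp}. Along it, $\Xi(t)$ defines continuous admissible errors. By
uniqueness, the ensemble driven by these prescribed errors has the same $(Z,\vt)$.

The function $W(t)=\min_\beta\{|\vt+Z\beta|+\eps|\beta|\}$ is locally Lipschitz. As
in (a), $W'=v\cdot(\vt'+Z'\beta)$ almost everywhere, with $\beta$ a minimiser. The
vector $z+\Xi\beta$ is a multiple of $v$ and $F^\top v=0$, so the right-hand side of
\eqref{e:z} vanishes. Thus $W$ is constant, and $|\vt(t)|\ge W(t)=L(\eps)$.
\end{proof}

For $\delta=0$ and $\vp\ne0$, the theorem says that
\[
L(\eps)\le\sup_{\text{errors}}\ \inf_{t\ge0}|\vt(t)|\le L(7\eps)
\]
for every operator, ensemble and data vector. Since $L$ is concave and
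$L(0)=|\vp|$, this determines the excess over $|\vp|$ within a factor of $7$. For
small errors the constant is exact.

\begin{corollary}\label{c:asym}
Let $\delta=0$, $\vp\ne0$ and $\beta_*\ne0$. As $\eps\to0$,
\[
\sup_{\rm errors}\ \inf_{t\ge0}|\vl(t)|^2=(2+o(1))\,\eps\,|\beta_*|\,|\vp| .
\]
\end{corollary}

\begin{proof}
For the upper bound use \eqref{e:mis} and \eqref{e:Psi} with
$T=|\beta_*|/(\eps|\vp|)$, for which $a\to0$. For the lower bound let $\beta_\eps$
attain $L(\eps)$. Then
\[
\eps|\beta_\eps|\le L(\eps)-|\vp|\le\eps|\beta_*| .
\]
So $|\beta_\eps|\le|\beta_*|$, and every limit point of $\beta_\eps$ solves
$Z_0\beta=-\vl(0)$. Hence $|\beta_\eps|\to|\beta_*|$. Theorem~\ref{t:stop}(c) gives
errors with $|\vl(t)|^2\ge L(\eps)^2-|\vp|^2\ge2\eps|\beta_\eps||\vp|$ for all $t$.
\end{proof}

The stopping time $\hat t$ does not use $A$. It therefore applies to nonlinear
maps, whose least-squares functionals may have many local minima.

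\begin{corollary}\label{c:nl}
Let $\cG:\cX\to\R^K$ be locally Lipschitz. Suppose that $|\cG(u)-Au|\le\eps$ on
the affine span of the initial ensemble, for some $A\in\mathcal L(\cX,\R^K)$. Run
\eqref{e:ode} with $g^{(j)}=\cG(u^{(j)})$ and stop at the time $\hat t$ of
Theorem~\ref{t:stop}(a). Then for every $\beta\in\R^J$,
\[
|\cG(\bar u(\hat t))-y^\dagger|\le|\cG(\bar u_0+\sE_0\beta)-y^\dagger|+\eps\,(8+7|\beta|).
\]
\end{corollary}

\begin{proof}
The errors are continuous and admissible with $\delta=\eps$. Apply
Theorem~\ref{t:stop}(a), and replace $A$ by $\cG$ on each side at a cost of $\eps$.
\end{proof}

Our last estimate concerns the residual in parameter space. It is stated in terms
of the modulus of continuity
\[
\omega(M,\rho)=\sup\bigl\{\|\sE_0\alpha\|_{\cX}:\ |\alpha|\le M,\ |Z_0\alpha|\le\rho\bigr\},
\]
the usual benchmark in regularisation theory \cite{EHN}. If $u^\dagger$ lies in
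the affine span of the ensemble, one may take $u^\circ=u^\dagger$ and
$\Delta=|\eta^\dagger|$ below.

\begin{corollary}\label{c:par}
Let $u^\circ=\bar u_0+\sE_0\beta$ satisfy $|\beta|\le M$ and
$|Au^\circ-y^\dagger|\le\Delta$, where $M>0$. Put $\rho=\Delta+\delta+\eps M$ and
$T=M^2/(2\rho^2)$. Then, for all admissible errors,
\[
\|\bar u(T)-u^\circ\|_{\cX}\le57\,\omega(M,\rho).
\]
\end{corollary}

\begin{proof}
Put $U=\bar u+\sE\beta$, $x=A(U-u^\circ)$ and
$w=Au^\circ-y^\dagger+\Xi\beta+\bar\xi$. Then $U(0)=u^\circ$, $|w|\le\rho$, and
$U'=-\sE F^\top(x+w)$ by \eqref{e:sys}. Since $\eps\sqrt{2T}\le1$,
Lemma~\ref{l:adj}(b) gives $|x|\le e^4\rho$ on $[0,T]$. We have
$\bar u(T)-u^\circ=\sE_0\alpha$ with
\[
\alpha=-\Phi(T)\beta-\int_0^T\Phi F^\top(x+w)\,\dd t .
\]
By \eqref{e:Phi} and the Cauchy--Schwarz inequality,
$|\alpha|\le M+\sqrt{T/2}\,(e^4+1)\rho\le57M$. By \eqref{e:col},
$|Z_0\alpha|=|x(T)-Z(T)\beta|\le(e^4+2)\rho\le57\rho$.
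\end{proof}

\section{Two Explicit Examples}\label{s:ex}

The first example shows that the long-time limit is discontinuous in the size of
the errors. Let $\vp\ne0$ and use \eqref{e:rank1} with $\eps_1=\delta=0$ and
constant $\eps_2=\eps>0$. Each particle then carries a fixed small bias.
Differentiation shows that \eqref{e:mode} conserves
$(\eps x+\sigma|\vp|)/\sqrt{\sigma^2+\eps^2}$. Since $\sigma\to0$,
\[
\lim_{t\to\infty}x(t)=\frac{\eps x(0)+\sigma(0)|\vp|}{\sqrt{\sigma(0)^2+\eps^2}} .
\]
This tends to $|\vp|$ as $\eps\to0$, whereas the limit is zero for $\eps=0$. An
arbitrarily small bias thus leaves a misfit in $\Yl$ as large as the whole
unfittable part of the data. By Corollary~\ref{c:asym}, the same trajectory passes
through a misfit in $\Yl$ of size $O(\sqrt\eps)$ on its way there.

The second example concerns the angle condition
$\langle\eta^\dagger,Ae^{(k)}\rangle\le\langle Ar^{(k)},Ae^{(k)}\rangle$ of
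\cite[Theorem~3.3]{SS2}, where $r^{(k)}=u^{(k)}-u^\dagger$. Take exact evaluations,
$\cX=\R$, $A=1$, $u^\dagger=0$ and $\eta^\dagger=-2$, and start two particles at $-1$
and $-3$. They follow the paths $-2\pm(1+2t)^{-1/2}$. Since
$Ar^{(k)}-\eta^\dagger=Ae^{(k)}$, the condition holds for both $k$ at all times.
Nevertheless $|Ar^{(1)}(t)|=2-(1+2t)^{-1/2}$ increases. This is why
Proposition~\ref{p:mono} uses a different condition.

\section{Conclusions}

The convergence theorem of Schillings and Stuart extends to noise in every forward
evaluation. When the data cannot be fitted exactly, it does so precisely if the
spread of the errors is $o(t^{-1/2})$ and their mean tends to zero. Keeping the
rate $t^{-1/2}$ then requires an integrable spread, a condition that is not needed
for consistent data. If the errors persist, a robust least-squares problem
describes the best misfit along the trajectory, and a computable stopping rule
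reaches it up to absolute constants.

Three limitations remain. The constants $7$ and $57$ are not claimed to be
optimal. The lower bounds use errors that depend on the particle, and in general on
time, and we have not shown that a fixed nonlinear map can realise them. For the
discrete iteration we have proved only the finite time upper bound.

\end{document}
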